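# MEANFLOW ON STOCHASTIC TRAJECTORIES: AN ELEMENTARY ERROR BOUND VIA RUNNING AVERAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MeanFlow generates samples in a few steps by learning the average velocity of a deterministic flow. Its reinforcement fine-tuning in MRFT (Anonymous, 2026) rests on one theorem. On an interval of length $h$, that average also gives the velocity integral along the flow SDE, with an almost-sure error $O(h^{3/2-\epsilon})$ that is uniform over intervals. The original proof applies Grönwall's inequality twice and cites Kolmogorov's continuity theorem. We prove the same theorem with neither tool. The triangle inequality reduces the error to a running average of the noise, and we bound that average by differentiating it. The only probabilistic estimate needed is that a Gaussian vector has finite moments. The argument gives an explicit constant, and it also yields the error bound for the MeanFlow-SDE transition without the stochastic Fubini theorem.

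## 1 INTRODUCTION

Flow matching (Lipman et al., 2023) produces a sample by integrating a velocity field. MeanFlow (Geng et al., 2025) learns the average of this field over a finite interval, so that one evaluation replaces many solver steps. Policy-gradient methods, however, need random transitions with known densities. MRFT (Anonymous, 2026) obtains them by integrating the flow SDE of Liu et al. (2025) over an interval and replacing the velocity integral by its MeanFlow counterpart. Theorem 1 of that paper bounds the cost of the replacement.

The original proof is a stability argument. It confines the deterministic paths by Grönwall's inequality and obtains Hölder continuity of the noise from Kolmogorov's theorem. It then derives an integral inequality for the gap between the two paths and solves it by Grönwall's inequality again. The hardest part, uniformity over uncountably many intervals, lies inside the cited continuity theorem. We therefore ask: *Can the whole estimate, including its uniformity, be proved in a few lines of calculus?*

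Two observations show that it can. First, the two paths are close because neither has had time to move far from their common starting point, so no stability estimate is needed. Second, the error is an integral, so only the *average* displacement of the noise matters. The derivative of this average is an integral of noise increments, and one random variable with finite mean controls the result on all intervals at once.

This note provides:

- **A self-contained proof of Theorem 1 of MRFT**, with the same hypotheses, exponent and uniformity, and with an explicit constant (Appendices B and C).
- **A direct bound for the MeanFlow-SDE transition**, in which one algebraic identity replaces the nested substitution and stochastic Fubini step (Appendix D).

## 2 RELATED WORK

### 2.1 Local Errors of Stochastic Flow Samplers

The closest work is Anonymous (2026). Theorem 1 and Corollary 1 below are its results, and it contains the only earlier proof of them that we know. For other samplers, Zou et al. (2026) bound a one-step error by coupling and Grönwall's inequality, while Li et al. (2026) obtain an $O(h^{3/2})$ error in $L^2$ by local expansion and the triangle inequality. Comparing a path with its starting point, as we do, is a routine device in such local error analysis. Shardlow & Taylor (2016) study general one-step methods through pathwise truncation errors. An $L^2$ bound for each fixed interval does not by itself give the theorem considered here, which needs one almost surely finite constant for all intervals.

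### 2.2 Path Regularity from Integrals of Increments

The idea of controlling a random path by a double integral of its normalized increments is due to Garsia et al. (1970). For power functions, their lemma is a form of the fractional Morrey inequality. Brasco et al. (2023) give an elementary proof of that inequality and review earlier ones, including the Campanato–Meyers approach through shrinking averages. The identity for the derivative of a running average is also classical. We recall it from proofs of the fractional Hardy inequality, as in Grisvard (1985), and it is the calculation behind the MeanFlow Identity of Geng et al. (2025).

Lemma 1 below is thus not a new fact about Brownian motion. Our contribution is to combine these ideas into a short direct proof of the one estimate that the theorem needs. None of the results in this section is used as a premise.

## 3 PRELIMINARIES

**Problem Formulation.** Fix a compact interval $I\subset[0,1)$, a velocity field $v:\mathbb R^d\times I\to\mathbb R^d$ and a deterministic noise schedule $\sigma$. For $r<t$ in $I$, write $h=t-r$, so that $h<1$. Sampling runs backward from $t$ to $r$. Appendix A lists the hypotheses, which are those of MRFT.

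**Flow SDE.** Put
$$g(\tau)=\frac{\sigma_\tau^2}{2\tau},\qquad b(x,\tau)=v(x,\tau)+g(\tau)\big(x+(1-\tau)v(x,\tau)\big).$$
Let $(x_\tau)_{\tau\in I}$ be one continuous solution of the reverse-time equation $\mathrm dx_\tau=b(x_\tau,\tau)\,\mathrm d\tau+\sigma_\tau\,\mathrm d\bar W_\tau$. Almost surely, for all $\tau\le t$ in $I$,
$$x_\tau=x_t-\int_\tau^t b(x_s,s)\,\mathrm ds+\eta_{\tau,t},\qquad \eta_{\tau,t}=\int_t^\tau\sigma_s\,\mathrm d\bar W_s. \tag{1}$$

**MeanFlow.** The deterministic path started from $x_t$ and its average velocity are given by
$$\bar x_\tau=x_t-\int_\tau^t v(\bar x_s,s)\,\mathrm ds,\qquad u(x_t,r,t)=\frac1h\int_r^t v(\bar x_\tau,\tau)\,\mathrm d\tau. \tag{2}$$
The error to be bounded is
$$E_{r,t}:=\int_r^t v(x_\tau,\tau)\,\mathrm d\tau-h\,u(x_t,r,t)=\int_r^t\big(v(x_\tau,\tau)-v(\bar x_\tau,\tau)\big)\,\mathrm d\tau. \tag{3}$$

## 4 METHOD

Section 4.1 reduces the theorem to an estimate on the noise alone. Section 4.2 applies the same estimate to the MeanFlow-SDE transition.

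### 4.1 From Two Trajectories to One Average: A Direct Reduction

On a bounded set, the drift integrals in Eqs. 1 and 2 are each $O(h)$. After the further integration in Eq. 3 they contribute $O(h^2)$, which is already below the target error. No cancellation between them is needed. The remaining contribution is the integrated size of the noise.

Fix $\epsilon\in(0,1/2)$ and define
$$\alpha=\frac12-\epsilon,\qquad Z_{s,\tau}=\frac{\|\eta_{s,\tau}\|}{\sqrt{\tau-s}}\quad(s<\tau),\qquad \Xi=\iint_{s<\tau,\ s,\tau\in I}Z_{s,\tau}^{2/\epsilon}\,\mathrm d\tau\,\mathrm ds. \tag{4}$$

**Lemma 1 (Average Noise Displacement).** *Almost surely, $\Xi<\infty$ and, for every $[r,t]\subset I$,*
$$\int_r^t\|\eta_{\tau,t}\|\,\mathrm d\tau\le\big(\alpha^{-1}+\Xi\big)\,h^{3/2-\epsilon}. \tag{5}$$

Appendix B proves this by differentiating the average of $\|\eta_{\tau,t}\|$ with respect to its left endpoint. Appendix C then deduces the main result.

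**Theorem 1 (Anonymous, 2026, Theorem 1).** *Let Assumptions 1–3 hold and let $\epsilon\in(0,1/2)$. There are almost surely finite random constants $L$ and $M$ such that, almost surely, every $[r,t]\subset I$ with $h\le 1/(2C_v)$ satisfies*
$$\left\|\int_r^t v(x_\tau,\tau)\,\mathrm d\tau-h\,u(x_t,r,t)\right\|\le L\big(M+\alpha^{-1}+\Xi\big)\,h^{3/2-\epsilon}. \tag{6}$$
*In particular, $E_{r,t}=O(h^{3/2-\epsilon})$ pathwise.*

Here $C_v$ is the linear-growth constant of $v$. The constants $L$ and $M$ are a Lipschitz constant for $v$ and a bound for $v$ and $b$, both on a ball that does not depend on $[r,t]$.

### 4.2 The MeanFlow-SDE Transition

Following MRFT, set $m=(r+t)/2$, $H(\tau)=\int_r^\tau g(s)\,\mathrm ds$ and $W(\tau)=g(\tau)(1-\tau)-H(\tau)$. With the exact average velocity, the transition has mean
$$\mu=\big(1-H(t)\big)x_t-\big(1+W(m)\big)\,h\,u(x_t,r,t). \tag{7}$$

**Corollary 1 (Anonymous, 2026, Eq. 11).** *Under Assumptions 1–3, for every $\epsilon\in(0,1/2)$,*
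$$x_r=\mu+\eta_{r,t}+O\big(h^{3/2-\epsilon}\big)\quad\text{pathwise}. \tag{8}$$

Appendix D obtains this by subtracting Eq. 7 from Eq. 1.

## 5 COMPARISON WITH THE ORIGINAL PROOF

**Q1: Strength.** *Is any part of the theorem lost?* No. The velocity is only locally Lipschitz in space and continuous in time, and every $\epsilon\in(0,1/2)$ is allowed. One event of probability one and one constant serve all short intervals. Remark 1 extends the bound to intervals of any length.

**Q2: Simplicity.** *Which steps disappear?* Table 1 lists them.

Table 1: **Tools used by the two proofs.**

| Task | Anonymous (2026) | This note |
|---|---|---|
| Confine the deterministic paths | Grönwall's inequality | Rearrange one linear inequality |
| Bound the gap between the paths | Integral inequality for the gap, then Grönwall's inequality | Triangle inequality |
| Control the noise on all intervals | Kolmogorov's theorem, cited | Derivative of an average, proved in full |
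| Pass to the transition | Nested substitution, stochastic Fubini, midpoint estimate | One subtraction, midpoint estimate |

**Q3: Completeness.** *Has the work only moved elsewhere?* No, because the deterministic and probabilistic savings are independent. A reader who grants Hölder continuity of the noise, as the original proof does, gets a bound of the form of Eq. 5 by one integration. The whole proof is then the three displays of Appendix C. For a reader who does not grant it, Appendix B replaces the proof of Kolmogorov's theorem. It uses no dyadic chaining, maximal inequality or Borel–Cantelli argument.

## 6 CONCLUSION

The MeanFlow approximation on stochastic trajectories follows from the triangle inequality and the derivative of a running average. The same two steps control the Gaussian transition used in MRFT. As in the original theorem, the bounds concern the exact average velocity on intervals bounded away from $t=1$. They do not address the error of a learned network.

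## APPENDIX OVERVIEW

**Appendix A** fixes the hypotheses and conventions. **Appendix B** proves Lemma 1. **Appendix C** proves Theorem 1. **Appendix D** proves Corollary 1 and is not needed for the theorem.

## A ASSUMPTIONS AND NOTATION

**Assumption 1 (Velocity).** *The field $v$ is continuous on $\mathbb R^d\times I$. On each compact subset of $\mathbb R^d$ it is Lipschitz in $x$, with a constant independent of $\tau$. For some $C_v>0$, it satisfies $\|v(x,\tau)\|\le C_v(1+\|x\|)$ everywhere.*

**Assumption 2 (Schedule).** *On $I$, the deterministic schedule satisfies $0\le\sigma_\tau\le\bar\sigma<\infty$, and $g$ is Lipschitz with constant $L_g$.*

**Assumption 3 (Solutions).** *Eqs. 1 and 2 are well posed and have continuous solutions.*

MRFT also assumes finite second moments and prescribes the law of the initial state. Neither condition is needed here.

**Pathwise order.** We write $X_{r,t}=O(h^\beta)$ if, almost surely, $\|X_{r,t}\|\le Ch^\beta$ for all sufficiently short $[r,t]\subset I$, where $C$ is a finite random constant independent of $r$ and $t$. This is the convention of MRFT.

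**The noise.** The variables $\eta_{s,\tau}$ are the increments of a single continuous Wiener integral. We work on the event of probability one on which this integral and $x$ are continuous and Eq. 1 holds. For $s\le\tau\le t$,
$$\eta_{s,t}=\eta_{s,\tau}+\eta_{\tau,t},\qquad \eta_{s,\tau}\sim\mathcal N\Big(0,\Big(\int_s^\tau\sigma_\rho^2\,\mathrm d\rho\Big)I_d\Big). \tag{A.1}$$

## B THE RUNNING AVERAGE OF THE NOISE

*Proof of Lemma 1.* Let $G\sim\mathcal N(0,I_d)$. By Eq. A.1, each $Z_{s,\tau}$ has the law of $c\|G\|$ for some $c\in[0,\bar\sigma]$. Tonelli's theorem gives $\mathbb E\,\Xi\le\mathbb E(\bar\sigma\|G\|)^{2/\epsilon}<\infty$, so $\Xi<\infty$ almost surely. The rest of the proof is deterministic.

Take any $[r,t]\subset I$ and set
$$A(s)=\frac1{t-s}\int_s^t\|\eta_{\tau,t}\|\,\mathrm d\tau,\qquad r\le s<t.$$
The integrand is continuous and vanishes at $\tau=t$. Hence $A$ is continuously differentiable, and $A(s)\to0$ as $s\uparrow t$. By Eq. A.1, $\|\eta_{s,t}\|-\|\eta_{\tau,t}\|\le\|\eta_{s,\tau}\|\le\sqrt{t-s}\,Z_{s,\tau}$ for $s<\tau\le t$. Therefore
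$$-A'(s)=\frac1{(t-s)^2}\int_s^t\big(\|\eta_{s,t}\|-\|\eta_{\tau,t}\|\big)\,\mathrm d\tau\le(t-s)^{-3/2}\int_s^tZ_{s,\tau}\,\mathrm d\tau. \tag{B.1}$$

Every $y\ge0$ satisfies $y\le1+y^{2/\epsilon}$. Taking $y=(t-s)^\epsilon Z_{s,\tau}$ gives $Z_{s,\tau}\le(t-s)^{-\epsilon}+(t-s)^{2-\epsilon}Z_{s,\tau}^{2/\epsilon}$. Since $t-s\le h$, Eq. B.1 yields
$$-A'(s)\le(t-s)^{\alpha-1}+h^\alpha\int_s^tZ_{s,\tau}^{2/\epsilon}\,\mathrm d\tau. \tag{B.2}$$
Integrating over $s\in[r,t)$ gives $A(r)\le h^\alpha/\alpha+h^\alpha\,\Xi$. Multiplying by $h$ gives Eq. 5. $\square$

## C THE VELOCITY INTEGRAL ALONG THE STOCHASTIC PATH

*Proof of Theorem 1.* Let $K$ be the closed ball about the origin of radius $2(1+\max_{\tau\in I}\|x_\tau\|)$. On $K\times I$, let $L$ be the least Lipschitz constant of $v$ in $x$, and let $M$ be the larger of the maxima of the continuous functions $\|v\|$ and $\|b\|$. Both are finite and independent of $[r,t]$.

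The stochastic path lies in $K$. For the deterministic path, put $S=\max_{\tau\in[r,t]}(1+\|\bar x_\tau\|)<\infty$. Eq. 2, linear growth and $C_vh\le1/2$ give
$$S\le1+\|x_t\|+\tfrac12S. \tag{C.1}$$
Thus $S\le2(1+\|x_t\|)$, and $\bar x_\tau\in K$ for all $\tau\in[r,t]$.

Now measure both paths from $x_t$. By Eqs. 1 and 2,
$$\|x_\tau-\bar x_\tau\|\le\|x_\tau-x_t\|+\|\bar x_\tau-x_t\|\le2M(t-\tau)+\|\eta_{\tau,t}\|. \tag{C.2}$$
Eq. 3 and Lemma 1 then give
$$\|E_{r,t}\|\le L\int_r^t\|x_\tau-\bar x_\tau\|\,\mathrm d\tau\le LMh^2+L\big(\alpha^{-1}+\Xi\big)h^{3/2-\epsilon}. \tag{C.3}$$
Since $h<1$, Eq. 6 follows. $\square$

**Remark 1 (Intervals of any length).** The condition on $h$ was used only in Eq. C.1. For an arbitrary $[r,t]\subset I$, apply that step successively on $n=\lceil2C_v\rceil$ equal pieces to get $S\le2^n(1+\|x_t\|)$. With $2^n$ in place of $2$ in the radius of $K$, Eq. 6 holds for every $[r,t]\subset I$.

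## D THE ERROR OF THE GAUSSIAN TRANSITION

*Proof of Corollary 1.* Write $\varphi(\tau)=g(\tau)(1-\tau)$ and $\bar g=\max_I g$. Take $\tau=r$ in Eq. 1, subtract Eq. 7, and eliminate $h\,u$ using Eq. 3. The result is
$$x_r-\mu-\eta_{r,t}=-\int_r^tg(\tau)(x_\tau-x_t)\,\mathrm d\tau-\int_r^t\big(\varphi(\tau)-W(m)\big)v(x_\tau,\tau)\,\mathrm d\tau-\big(1+W(m)\big)E_{r,t}. \tag{D.1}$$

The first term is $O(h^{3/2-\epsilon})$ by Lemma 1, because $0\le g\le\bar g$ and $\|x_\tau-x_t\|\le M(t-\tau)+\|\eta_{\tau,t}\|$.

The second term is $O(h^2)$. Indeed, $\|v(x_\tau,\tau)\|\le M$ and $\varphi$ is Lipschitz with constant $L_g+\bar g$, so
$$|\varphi(\tau)-W(m)|\le|\varphi(\tau)-\varphi(m)|+H(m)\le(L_g+\bar g)\tfrac h2+\bar g\,\tfrac h2.$$

The third term is $O(h^{3/2-\epsilon})$ by Theorem 1, because $W(m)=\varphi(m)-H(m)$ is a difference of two numbers in $[0,\bar g]$. Adding the three bounds proves Eq. 8. $\square$
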